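\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage{bm}

\algtext*{EndFor}
\algtext*{EndIf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tO}{\tilde{O}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ow}{\mathrm{ow}}

\begin{document}

\title{Distributed Exact Minimum Cycle Basis in $\tilde{\Theta}(n^{3/2})$ Rounds and a One-Way Converse to Cut Lower Bounds in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, the round complexity of computing a minimum cycle basis (MCB) of a weighted undirected graph in the CONGEST model. We give a deterministic algorithm that takes $\tO(n^{3/2})$ rounds for non-negative weights, each of which fits in a message. We also show that randomized algorithms need $\Omega(n^{3/2}/\log n)$ rounds, even to find the weight of the basis in a graph of constant diameter with weights in $\{1,2,3\}$. To our knowledge, neither a subquadratic algorithm nor a superlinear lower bound was known. It follows that MCB is polynomially harder than minimum weight cycle and all pairs shortest paths.

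Our main tool is a deterministic decomposition of an arbitrary network into a shallow tree of regions. Each region has a small boundary and a leader, and the leader can send up the tree a message whose length is proportional to that boundary. The construction uses the unlimited local computation of the model.

The decomposition also gives a partial converse to the cut argument for lower bounds. Let $1\le\alpha\le 2$, and consider any graph function with $O(\log n)$-bit labels and values. Suppose that, for every node set $X$ with $c$ boundary edges, one deterministic message of $\tO(c|X|^{\alpha})$ bits from $X$ lets the other side evaluate the function. Then the function has a deterministic $\tO(n^{\alpha})$-round algorithm on every network. As a last application, we compute all nodes shortest cycles in undirected graphs with non-negative weights deterministically in $\tO(n)$ rounds.
\end{abstract}

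\section{Introduction}

\subsection{Background and Motivation}

In the CONGEST model, finding a minimum weight cycle (MWC) of a weighted graph takes $\tilde{\Theta}(n)$ rounds~\cite{M22}. The first algorithms went through all pairs shortest paths (APSP), which has a randomized $\tO(n)$-round algorithm~\cite{B21} and a deterministic $\tO(n^{4/3})$-round algorithm~\cite{AR20}. Agarwal~\cite{A23} showed that APSP can be bypassed, and obtained deterministic $\tO(n)$-round algorithms for MWC and for directed all nodes shortest cycles (ANSC). This suggests two questions. Are the other shortest cycle problems also at most as hard as APSP? And what property of a problem allows a network to solve it without collecting the graph at one node?

The natural test for the first question is the \emph{minimum cycle basis} (MCB): a lightest set of cycles that generates all cycles of an undirected graph under symmetric difference. It is obtained by taking a minimum weight cycle, and then repeatedly taking the lightest cycle that is independent of those already taken. The problem has a long history, with uses in circuit analysis, chemistry and periodic scheduling~\cite{K09}. Horton~\cite{H87} solved it in polynomial time by showing that it suffices to consider cycles made of an edge and two shortest paths from a common node. Distributed MWC algorithms examine cycles of exactly this form. Thus APSP exposes all the candidates, and what is left is to decide their linear independence.

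We show that this remaining task is polynomially harder than APSP, and we find its exponent. The algorithmic technique also gives a general sufficient condition that addresses the second question.

\subsection{Our Results}

Table~\ref{table-results} summarizes our bounds. Throughout, $n$ and $m$ are the numbers of nodes and edges, and $\tO(\cdot)$ hides factors polylogarithmic in $n$. As is usual in this model, local computation is free.

\begin{table}[h]
\centering
\caption{Round bounds. Weights are non-negative, and all upper bounds are deterministic. The bound $O(m)$ comes from collecting the graph at one node.}\label{table-results}
\def\arraystretch{1.35}
\begin{tabular}{|l|c|c|}
\hline
{\bf Problem} & {\bf Previous Bound} & {\bf This Paper}\\
\hline
Undirected MCB, upper bound & $O(m)$ & $\bm{\tO(n^{3/2})}$\\
\hline
Undirected MCB, randomized lower bound & $\tilde{\Omega}(n)$, from MWC~\cite{M22} & $\bm{\Omega(n^{3/2}/\log n)}$\\
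\hline
Functions with deterministic one-way & & \\
cut messages of $\tO(c|X|^\alpha)$ bits, $1\le\alpha\le2$ & $O(m)$ & $\bm{\tO(n^{\alpha})}$\\
\hline
Undirected ANSC & $\tO(n^{4/3})$~\cite{AR20} & $\bm{\tO(n)}$\\
\hline
\end{tabular}
\end{table}

\subsubsection{Minimum Cycle Basis}
Our main result is that MCB in weighted undirected graphs has round complexity $\tilde{\Theta}(n^{3/2})$, with or without randomness. The algorithm (Theorem~\ref{thm:upper}) handles non-negative weights and finds the basis itself: each cycle is output as a list of edges by one node. The lower bound (Theorem~\ref{thm:lower}) holds even if only the total weight is required, the diameter is at most $5$, and the weights lie in $\{1,2,3\}$. Our lower bound does not cover unweighted graphs or approximation, and we leave those cases open.

\subsubsection{From Cut Messages to Algorithms}
The standard way to prove a superlinear lower bound is to cut the network in two~\cite{CKP17}. Two players can simulate a $T$-round algorithm across a cut of $c$ edges with $\tO(cT)$ bits, so a problem that needs much communication needs many rounds. A short two-party protocol rules out such a proof, but it does not directly give an algorithm. A player knows an entire side of the cut, while a node knows only its own edges.

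We show that a short \emph{deterministic one-way} protocol always gives an algorithm (Theorem~\ref{thm:converse}). Take any function of graphs with $O(\log n)$-bit labels and values, and let $1\le\alpha\le2$. If every set $X$ with $c$ boundary edges can be summarized for the other side in $\tO(c|X|^\alpha)$ bits, then $\tO(n^\alpha)$ rounds suffice. The protocols for different cuts need not be related in any way. In particular, messages of $\tO(c^t)$ bits, for a constant $t\ge2$, give $\tO(n^{2-2/t})$ rounds.

\subsubsection{Undirected Shortest Cycles}
The method of~\cite{A23} does not extend to undirected ANSC, for which it would need APSP. Our decomposition solves this problem deterministically in $\tO(n)$ rounds for non-negative weights, again without APSP (Theorem~\ref{thm:ansc}).

\subsection{Our Framework for Computing a Minimum Cycle Basis}

The algorithm has three steps.
\begin{enumerate}
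\item Compute a nested family of regions with $\tO(\sqrt n)$ boundary nodes in total. The leader of a region learns the edges that lie inside it and inside no smaller region.
\item Broadcast shortest paths between all boundary nodes. Each leader forms candidate cycles from these paths and the edges it has learned.
\item Select an independent set of candidates by Gaussian elimination, from the smallest regions to the largest.
\end{enumerate}

\subsubsection{Computing the Regions (Step 1)}
We first let pairs of nodes communicate at a rate close to their edge connectivity. We then move the input along a hierarchy built from a Gomory--Hu tree. The input stops moving when it reaches a cut too small to carry it, and these cuts bound the regions.

\subsubsection{Computing the Candidates (Step 2)}
The boundary nodes play the role that blocker sets play in~\cite{A23}: they form a small set of sources that meets every cycle crossing a boundary. A shortest path between two nodes of a cycle splits it into two closed walks, neither of which is heavier than the cycle. Hence every cycle is a sum of candidates that are no heavier than it.

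\subsubsection{Selecting the Basis (Step 3)}
Consider a region with $c$ boundary edges. Its candidates interact with the other candidates only through the at most $c^2$ paths between its boundary nodes. After elimination, its leader sends at most $c^2$ vectors of $c^2$ bits each. Either this message or the raw input must cross $c$ edges, which suggests a cost of $\min\{c^4,n^2\}/c\le n^{3/2}$ rounds. The lower bound shows that the worst case $c=\Theta(\sqrt n)$ does occur.

\subsection{Related Work}

\subsubsection{Cuts and Subquadratic Algorithms}
Czumaj and Konrad~\cite{CK18} and Le Gall and Miyamoto~\cite{LM21} gave two-party protocols that limit the cut argument for particular subgraph problems. For the short induced cycles studied in~\cite{LM21}, matching $\tO(n)$-round algorithms were found recently~\cite{X26}. The closest precursor of our decomposition that we know of is due to Eden et al.~\cite{E19}. They use well-connected clusters to detect any $k$-node subgraph in $\tO(n^{2-\Theta(1/k)})$ rounds. Replacing a subgraph by one with the same behavior at its boundary is a standard idea in parameterized algorithms~\cite{B16}. So are boundary distance matrices in planar shortest paths~\cite{F87}.

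\subsubsection{Communication and Connectivity}
Fast broadcast over packings of spanning trees was developed for highly connected networks in~\cite{CGK14,C24}. We need a version in which each pair of nodes benefits from its own connectivity. We begin by peeling sparse spanning subgraphs, as in the connectivity certificates of Nagamochi and Ibaraki~\cite{NI92} and Parter~\cite{P19}. Gomory--Hu trees have also been used to describe bandwidth bottlenecks in decentralized optimization~\cite{T26}.

\subsubsection{Linear Algebra on Cycles}
Our elimination step is the column reduction used for persistent homology, where parallel algorithms also reduce the parts of a cover before merging them~\cite{LM15}. Our lower bound graph is built from mapping cylinders and cones, which are standard in topology. Its hardness comes from the communication complexity of matrix rank~\cite{SW12,SS24}.

\subsection{Organization of the Paper}
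Section~\ref{sec:prelim} fixes the model and states the known results that we use. Section~\ref{sec:regions} constructs the regions. Sections~\ref{sec:mcb} and~\ref{sec:lower} prove the upper and lower bounds for MCB. Section~\ref{sec:converse} treats one-way cut messages, and Section~\ref{sec:ansc} treats undirected ANSC.

\section{Preliminaries}\label{sec:prelim}

\subsection{CONGEST model}
The network is a connected simple undirected graph $G=(V,E)$. Each node has a distinct $O(\log n)$-bit identifier, knows its incident edges and their weights, and has unlimited computational power. In each synchronous round it may send $O(1)$ words over each incident edge. A word has $O(\log n)$ bits. As in~\cite{A23,AR20,B21}, when weights are arbitrary reals, a word may also hold a weight or a sum of weights. For polynomially bounded integer weights this convention is not needed, and our lower bound is for $O(\log n)$-bit messages.

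Information is \emph{public} if every node knows it. The identifiers can be made public in $O(n)$ rounds, so we take $V=\{1,\dots,n\}$. Nodes that know the same data can agree without communication on any object whose existence follows from that data, by running the same exhaustive search.

\subsection{Notations}
We write $w(e)$ for the weight of an edge, $wt(\cdot)$ for the weight of an edge set or a walk, and $\delta(u,v)$ for distance in $G$. For $X\subseteq V$, let $G[X]$ be the induced subgraph and $\partial X$ the set of edges with exactly one end in $X$. Let $B(X)$ be the set of nodes of $X$ incident to $\partial X$. For a multigraph $H$, let $d_H(X)$ be the number of its edges with exactly one end in $X$.

\subsection{Cycle Bases}
We identify edge sets with vectors in $\F^E$. The vector of a walk consists of the edges that it uses an odd number of times. The \emph{cycle space} $Z$ consists of the edge sets in which every degree is even, and has dimension $m-n+1$. An MCB is a basis of $Z$ made of simple cycles and having minimum total weight.

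Let $Z_L$ be the span of the simple cycles of weight at most $L$. Every element of $Z$ is an edge-disjoint union of simple cycles. Hence $Z_L$ contains every element of $Z$ of weight at most $L$. These definitions and the next standard lemma also apply to multigraphs.

\begin{lemma}\label{lemma:greedy}
Among all bases of $Z$, a basis has minimum weight if and only if, for every $L$, its members of weight at most $L$ span $Z_L$. Some such basis consists of simple cycles. If all weights are positive, then every such basis does.
\end{lemma}
\begin{proof}
No basis has more than $\dim Z_L$ members of weight at most $L$. Choosing simple cycles greedily by weight attains this bound for all $L$ at once. This gives the first two claims. A member that is not a simple cycle is a disjoint union of at least two simple cycles, and one of them can replace it in the basis. With positive weights, this lowers the total weight.
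\end{proof}

\subsection{Cuts, Flows and Forests}
We use the following five results.

\begin{lemma}[Spanners {\cite[Theorem 1.5]{B22}}]\label{lemma:spanner}
There is a deterministic $\mathrm{polylog}(n)$-round CONGEST algorithm that finds, in an $n$-node graph, a spanning subgraph with $\tO(n)$ edges and the same connected components.
\end{lemma}

\begin{lemma}[Sparsifiers~\cite{BSS12}]\label{lemma:bss}
Every graph $P$ with $p$ nodes has a positively weighted subgraph with $O(p)$ edges in which the cut of each set $X$ has weight between $d_P(X)$ and $2d_P(X)$.
\end{lemma}

\begin{lemma}[Flow-cut gap~\cite{AR98,LLR95}]\label{lemma:flowcut}
Let $P$ be a graph with at most $n$ nodes, with demands between pairs of nodes. Suppose that the demand separated by each set $X$ is at most $\kappa\, d_P(X)$. Then the demands can be routed fractionally with $O(\kappa\log n)$ flow on every edge.
\end{lemma}

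\begin{lemma}[Steiner forests~\cite{AKR95,GW95}]\label{lemma:steiner}
Consider a multigraph with a set of node pairs, and with costs $c_e\ge0$ and values $x_e\ge0$ on its edges. Suppose that every cut separating a pair has total $x$-value at least $1$. Then some forest of cost at most $2\sum_e c_ex_e$ connects every pair.
\end{lemma}

\begin{lemma}[Gomory--Hu trees~\cite{GH61}]\label{lemma:gh}
Let $H$ be a connected multigraph on $V$, and let $\lambda(u,v)$ be the minimum size of a cut of $H$ separating $u$ from $v$. There is a tree on $V$ with the following properties. Deleting a tree edge $uv$ leaves a side $X$ with $d_H(X)=\lambda(u,v)$. For any two nodes, $\lambda$ is the minimum of its values on the edges of the tree path between them.
\end{lemma}

\subsection{Broadcasting Primitives}

\begin{lemma}[\cite{P00}]\label{lemma:broadcast}
Let $F$ be a subgraph of $G$ whose edges are known to their ends, and suppose the nodes hold at most $K$ words in total. In $O(K+n)$ rounds, using only $F$, every node can deterministically learn all words held in its component of $F$. Also, if every node holds a vector of $n$ values, their coordinatewise minimum can be made public in $O(n)$ rounds.
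\end{lemma}

\section{Computing a Tree of Regions}\label{sec:regions}

This section builds the decomposition behind all of our algorithms. It depends only on the topology of $G$ and on a parameter $1\le\beta\le n$. Algorithm~\ref{algRegions} gives the outline, and the subsections below explain its steps.

\begin{algorithm}[h]
\caption{Computing a Tree of Regions}\label{algRegions}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $G=(V,E)$; parameter $\beta$
\State Partition $E$ into pieces, each known to all of its nodes.
\State Sparsify each piece, and broadcast the union $H$ of the sparsifiers.
\State \textbf{Local Step:} pack Steiner forests in $H$ and map them to channels in $G$.
\State \textbf{Local Step:} build a tree of clusters from a Gomory--Hu tree of $H$.
\State \textbf{Local Step:} declare each cluster $X$ with $d_H(X)<|X|/\beta$ to be a region.
\State Broadcast $\partial X$ for every region $X$.
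\State Move the input of each node to the leader of the smallest region that contains it.
\end{algorithmic}
\end{algorithm}

\subsection{Pieces and Channels (Steps 1--3)}

\begin{lemma}\label{lemma:pieces}
In $\tO(n)$ rounds, $E$ can be deterministically partitioned into connected subgraphs, called pieces, so that every node lies in $O(\log n)$ pieces and knows all their edges.
\end{lemma}
\begin{proof}
Let $G_1=G$. For $i=1,\dots,n-1$, apply Lemma~\ref{lemma:spanner} to $G_i$ to get $F_i$, and let $G_{i+1}=G_i-F_i$. This takes $\tO(n)$ rounds. Every node that is not isolated loses an edge in each iteration, so the $F_i$ partition $E$. Let $F_i$ be empty for $i\ge n$.

For each power of two $k<n$, take as pieces the nontrivial components of $F_k\cup\dots\cup F_{2k-1}$. Such a piece is a connected subgraph of $G_i$ for every $i\le k$. Its nodes therefore lie in one component of $F_i$. Broadcast the edges of $F_{k+i-1}$ over $F_i$, for all $i=1,\dots,k$ at the same time. The $F_i$ are edge-disjoint, so this takes $\tO(n)$ rounds by Lemma~\ref{lemma:broadcast}. Each node receives its whole piece, and recognizes it as its own component among the received edges. There are $O(\log n)$ values of $k$.
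\end{proof}

\begin{lemma}\label{lemma:embed}
For every piece $P$ with $p$ nodes, there is a multigraph $H_P$ on the same nodes such that:
\begin{enumerate}[(i)]
\item its edges join only $O(p)$ distinct pairs;
\item $d_P(X)\le d_{H_P}(X)\le 3d_P(X)$ for every $X$;
\item each of its edges can be assigned a path in $P$ between its ends, so that every edge of $P$ lies on $O(\log n)$ of these paths.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the subgraph from Lemma~\ref{lemma:bss}, and replace each edge of weight $y$ by $\lceil y\rceil$ parallel edges. Rounding adds at most $d_P(X)$ to the cut of $X$, so (i) and (ii) hold. Regard each edge of $H_P$ as a unit demand. By Lemma~\ref{lemma:flowcut}, these demands have a fractional routing in $P$ with congestion $O(\log n)$. Let each demand independently choose one path according to its flow. By the Chernoff and union bounds, some outcome satisfies (iii).
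\end{proof}

The nodes of a piece $P$ agree locally on $H_P$ and on its paths. Let $H$ be the union of all the $H_P$, with each edge marked by its piece. Listing pairs with their multiplicities describes $H$ in $O(n\log n)$ words, and we make it public. Since the pieces partition $E$,
\[
|\partial X|\le d_H(X)\le 3|\partial X|\qquad\text{for all }X\subseteq V.
\]
From now on, $\lambda(u,v)$ denotes edge connectivity in $H$. Note that $1\le\lambda(u,v)<3n$.

\begin{lemma}\label{lemma:transfer}
Suppose that $H$ is public. Consider messages indexed by $i$, where message $i$ goes from $u_i$ to $v_i$ and has at most $a_i\lambda(u_i,v_i)$ words, with $a_i\ge1$. If $A\le\mathrm{poly}(n)$ is a public upper bound on $\sum_i a_i$, then all messages can be delivered deterministically in $O((n+A)\log^2 n)$ rounds.
\end{lemma}
\begin{proof}
For $1\le j\le 3n$, call a forest of $H$ a \emph{$j$-forest} if it connects every pair with $\lambda(u,v)\ge j$. Apply Lemma~\ref{lemma:steiner} with $x_e=1/j$. For any costs that sum to $1$, some $j$-forest has cost at most $2/j$. By the minimax theorem, there is a distribution on $j$-forests that uses each edge with probability at most $2/j$.

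Sample one forest for each $j$ independently. Each edge of $H$ is used at most $\sum_j 2/j=O(\log n)$ times in expectation, and $H$ has at most $3m$ edges. By the Chernoff and union bounds, there is a choice of one $j$-forest for each $j$ that uses every edge $O(\log n)$ times. The nodes agree locally on such a choice.

Let \emph{channel $j$} be the subgraph of $G$ formed by the paths assigned to the edges of the chosen $j$-forest. It connects every pair with $\lambda(u,v)\ge j$. Each edge of $G$ lies in $O(\log^2 n)$ channels. Its ends know which ones, since they know the paths in its piece.

Split message $i$ into $\lambda(u_i,v_i)$ parts of at most $\lceil a_i\rceil$ words, and tag each word with its message and position. Broadcast part $j$ over channel $j$. Each channel carries $O(A)$ words, so on its own it finishes in $O(n+A)$ rounds by Lemma~\ref{lemma:broadcast}. One round of all the channels together can be simulated in $O(\log^2 n)$ rounds.
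\end{proof}

\subsection{Clusters (Step 4)}

\begin{lemma}\label{lemma:clusters}
From $H$ alone one can construct a rooted tree of depth $O(\log^3 n)$ of distinct node sets, called clusters, with a leader $r_X\in X$ for each cluster $X$, such that:
\begin{enumerate}[(i)]
\item the root is $V$, and the children of $X$ partition either $X$ or $X\setminus\{r_X\}$;
\item if $Y$ is a child of $X$, then $r_Y=r_X$ or $\lambda(r_Y,r_X)\ge d_H(Y)/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Root a Gomory--Hu tree of $H$. At each inner node, call the edge to one child with a largest subtree \emph{heavy}, and call all other tree edges \emph{light}. The heavy edges partition $V$ into heavy paths, some of which may be single nodes. A path from the root contains $O(\log n)$ light edges. Define the \emph{rank} of a tree edge $uv$ to be $\lfloor\log_2\lambda(u,v)\rfloor$.

For a subpath $I$ of a heavy path, let $X_I$ consist of $I$ and all the subtrees that hang below $I$ by light edges. Its leader is the top node of $I$. We start with the heavy path of the root, whose cluster is $V$, and define children as follows.
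\begin{itemize}
\item If $I$ has an edge, consider its edges of minimum rank in their order along $I$, and delete a median one. This leaves an upper subpath $I_1$ and a lower subpath $I_2$. The children of $X_I$ are $X_{I_1}$ and $X_{I_2}$.
\item If $I$ is a single node $v$, the children of $X_I$ are the clusters of the entire heavy paths that hang from $v$ by light edges.
\end{itemize}
Property (i) is immediate. Each deletion at least halves the number of edges of the minimum rank, and there are $O(\log n)$ ranks. So each heavy path contributes $O(\log^2 n)$ to the depth, and the total depth is $O(\log^3 n)$.

We now check (ii). A child $Y$ of the second kind is one side of the tree edge $r_Yv$, so $d_H(Y)=\lambda(r_Y,v)$. In the first kind, $X_{I_1}$ keeps the leader of $X_I$. Let $\rho$ be the rank of the deleted edge. At most two tree edges leave $X_{I_2}$: the deleted edge, and the heavy edge just below $I$. If the latter exists, it was deleted from a subpath containing $I$, so its rank is at most $\rho$. Every edge of $H$ that leaves $X_{I_2}$ crosses the cut of one of these two tree edges. Hence $d_H(X_{I_2})<4\cdot2^{\rho}$. All edges of $I$ have rank at least $\rho$, so the top nodes of $I$ and $I_2$ have connectivity at least $2^\rho$.
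\end{proof}

\subsection{Regions (Steps 5--7)}

A \emph{region} is a cluster $X$ with $d_H(X)<|X|/\beta$. The set $V$ is a region, and the regions form a tree under inclusion. The parent and children of a region will always refer to this tree. The \emph{own edges} of a region $X$ are the edges of $G[X]$ that lie in no $G[Y]$ with $Y$ a child of $X$. Every edge is an own edge of exactly one region.

\begin{definition}[Sweep]
In an \emph{upward sweep}, the leader of each region $X\ne V$ sends one message, called the message of $X$, to the leader of the parent of $X$. It may compute this message after receiving those of the children of $X$. In a \emph{downward sweep}, the message of $X$ travels in the opposite direction, and may be computed after the message of the parent has arrived.
\end{definition}

\begin{theorem}\label{thm:regions}
For any $1\le\beta\le n$, Algorithm~\ref{algRegions} is deterministic and takes $\tO(\beta n)$ rounds. Afterwards the following hold.
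\begin{enumerate}[(i)]
\item The regions, their leaders, and the edges of every $\partial X$ with their inputs are public. Each region has $|\partial X|<|X|/\beta$, and the sum of $|\partial X|$ over all regions is $\tO(n/\beta)$.
\item The leader $r_X$ knows the input of every node of $X$ that lies in no child of $X$. It knows all own edges of $X$ with their inputs.
\item A sweep in which the message of each region $X$ has $\tO(\beta|X|\,|\partial X|)$ words can be performed deterministically in $\tO(\beta n)$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
Steps 1--5 take $\tO(n)$ rounds by the lemmas above. Each region has $|\partial X|\le d_H(X)<|X|/\beta$, and each node lies in $O(\log^3n)$ regions. This bounds the sum in (i), and shows that Step 6 takes $\tO(n)$ rounds.

Fix a depth in the cluster tree. Suppose that the leader of each cluster $Y$ at this depth exchanges $\tO(\beta|Y|d_H(Y))$ words with the leader of the cluster above it. By Lemma~\ref{lemma:clusters}(ii), we may apply Lemma~\ref{lemma:transfer} with $a_Y=\tO(\beta|Y|)$. These clusters are disjoint, so the exchange takes $\tO(\beta n)$ rounds. Processing all depths in turn, in either direction, also takes $\tO(\beta n)$ rounds. It remains to show that (ii) and (iii) fit within this budget.

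For (ii), each node leads the smallest cluster that contains it. Its input starts there and moves up the cluster tree until it reaches a region. A cluster $Y$ that is not a region has $|Y|\le\beta d_H(Y)$. So the inputs of all its nodes take $O(|Y|^2+|\partial Y|)=O(\beta|Y|d_H(Y))$ words. An own edge of $X$ either has an end that lies in no child, or joins two different children and is public.

For (iii), route each message along the cluster tree. The messages that pass between a cluster $Y$ and the cluster above it are those of the maximal regions contained in $Y$. If $Y$ is a region, this is only the message of $Y$, which fits. Otherwise these regions are disjoint, and each such region $X$ satisfies
\[
|\partial X|<|X|/\beta\le|Y|/\beta\le d_H(Y).
\]
Their messages therefore have $\tO(\beta|Y|d_H(Y))$ words in total.
\end{proof}

\section{Minimum Cycle Basis}\label{sec:mcb}

We now describe the MCB algorithm. We may assume that all weights are positive. To arrange this, replace $w(e)$ by the pair $(w(e),1)$, add pairs coordinatewise, and compare them lexicographically. Our arguments only add and compare weights, and a minimum basis for the pairs is also minimum for $w$.

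We use Theorem~\ref{thm:regions} with $\beta=\sqrt n$. Let $Q$ be the union of the sets $B(X)$ over all regions, so that $|Q|=\tO(\sqrt n)$. We compute a shortest path tree from each node of $Q$ and broadcast its weighted edges. The union of these trees is a public graph that preserves the distances between nodes of $Q$.

Number the edges of this public graph. For distinct $a,b\in Q$, let $P(a,b)$ be the shortest path between them in this graph that minimizes the sum of $2^i$ over its edge numbers $i$. This path is unique. Hence the paths are \emph{consistent}: if distinct $x,y\in Q$ lie on $P(a,b)$, then the subpath between them is $P(x,y)$.

\begin{definition}[Candidates]
For a region $X$, let $K_X$ be a set of \emph{virtual edges}, with one edge of weight $\delta(a,b)$ for each pair of distinct nodes $a,b\in B(X)$. Let $\Gamma_X$ be the multigraph formed by the own edges of $X$, the edges of $K_X$, and the edges of $K_Y$ for all children $Y$ of $X$. Let $\pi$ be the linear map that fixes each real edge and sends each virtual edge $ab$ to $P(a,b)$.

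Fix an MCB of $\Gamma_X$. For each cycle $W$ in it, the vector $\pi(W)\in Z$ is a \emph{candidate} of $X$, and its \emph{cost} is $wt(W)$.
\end{definition}

The leader $r_X$ can compute the candidates of $X$ locally. The weight of a candidate is at most its cost. We first show that there are enough candidates.

\begin{lemma}\label{lemma:span}
For every $L$, the candidates of cost at most $L$, taken over all regions, span $Z_L$.
\end{lemma}
\begin{proof}
These candidates lie in $Z_L$. For the other inclusion, we prove the following claim by induction up the tree of regions: if $W$ is a closed walk of weight at most $L$ in $G[X]+K_X$, then $\pi(W)$ is a sum of candidates of cost at most $L$. The case $X=V$ gives the lemma.

If $W$ lies entirely in $G[Y]$ for a child $Y$, the claim follows by induction. Otherwise, view $W$ cyclically, and let $R_1,\dots,R_k$ be its maximal nonempty subwalks that lie in $G[Y]$ for some child $Y$. Say that $R_i$ lies in $G[Y_i]$ and has ends $a_i,b_i$. At each end, $W$ continues along an edge of $\partial Y_i$ or of $K_X$. Since $B(X)\cap Y_i\subseteq B(Y_i)$, both ends lie in $B(Y_i)$. Let $e_i$ be the edge $a_ib_i$ of $K_{Y_i}$, or the empty walk if $a_i=b_i$.

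Every walk from $a_i$ to $b_i$, over real or virtual edges, has weight at least $\delta(a_i,b_i)=wt(e_i)$. We apply this twice. First, replacing every $R_i$ by $e_i$ gives a closed walk $W'$ in $\Gamma_X$ of weight at most $L$. Second, replacing the rest of $W$ by $e_i$ gives a closed walk $W_i=R_i+e_i$ in $G[Y_i]+K_{Y_i}$ of weight at most $L$. Now
\[
\pi(W)=\pi(W')+\sum_{i=1}^k\pi(W_i).
\]
By Lemma~\ref{lemma:greedy} for $\Gamma_X$, the first term is a sum of candidates of cost at most $L$. The other terms are such sums by induction.
\end{proof}

Next we show that the candidates inside and outside a region interact only through a small public subspace. For a region $X$, define three subspaces of $\F^E$:
\begin{itemize}
\item $\Pi_X$ is spanned by the paths $P(a,b)$ with $a,b\in B(X)$;
\item $\mathrm{In}_X$ is spanned by the candidates of $X$ and of its descendants;
\item $\mathrm{Out}_X$ is spanned by all other candidates.
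\end{itemize}
We have $\dim\Pi_X\le|\partial X|^2$ and $\Pi_V=\{0\}$.

\begin{lemma}\label{lemma:interface}
For every region $X$, we have $\mathrm{In}_X\cap(\mathrm{Out}_X+\Pi_X)\subseteq\Pi_X$.
\end{lemma}
\begin{proof}
Call an edge \emph{inner} if it lies in $G[X]$, and \emph{outer} otherwise. Write $\F^E=U\oplus U'$, where $U$ is spanned by the inner edges and $U'$ by the outer edges.

For $a,b\in Q$, split $P(a,b)$ into maximal inner and outer segments. A node of $X$ that is incident to an outer edge lies in $B(X)$. In particular, consecutive segments meet in $B(X)$. By consistency, a segment with both ends in $B(X)$ belongs to $\Pi_X$. This gives three facts.
\begin{enumerate}[(a)]
\item If $a,b\in X$, all outer segments belong to $\Pi_X$, so $P(a,b)\in U+\Pi_X$.
\item If $a,b\notin X\setminus B(X)$, all inner segments belong to $\Pi_X$, so $P(a,b)\in U'+\Pi_X$.
\item If $a,b\in B(X)$, all segments belong to $\Pi_X$. Hence the inner part of any vector of $\Pi_X$ lies in $\Pi_X$.
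\end{enumerate}

Let $X'$ be $X$ or one of its descendants. The real edges of $\Gamma_{X'}$ are inner, and its virtual edges have both ends in $X$. By (a), $\mathrm{In}_X\subseteq U+\Pi_X$.

Let $X'$ be any other region. The real edges of $\Gamma_{X'}$ are outer. Each of its virtual edges belongs to $K_Y$ for a region $Y$ that either contains $X$ or is disjoint from $X$. In both cases $B(Y)\cap X\subseteq B(X)$. By (b), $\mathrm{Out}_X\subseteq U'+\Pi_X$.

A vector in the intersection can thus be written as $u+p=u'+p'$, with $u\in U$, $u'\in U'$ and $p,p'\in\Pi_X$. Then $u$ is the inner part of $p+p'$. By (c), $u\in\Pi_X$, and so $u+p\in\Pi_X$.
\end{proof}

Algorithm~\ref{algMCB} is the complete procedure. Each candidate has a one-word \emph{name}, consisting of its region and an index. An \emph{item} consists of a vector, a cost and a name. Initially there is one item for each candidate. The algorithm may change the vector of an item, but it never changes its cost or its name. Items are ordered by cost, with ties broken by name.

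\begin{algorithm}[h]
\caption{Computing a Minimum Cycle Basis}\label{algMCB}
\begin{algorithmic}[1]
\Statex \textbf{Input:} undirected weighted graph $G=(V,E)$
\State Run Algorithm~\ref{algRegions} with $\beta=\sqrt n$.\label{mcb:regions}
\State Run Bellman--Ford from each node of $Q$, and broadcast the shortest path trees.\label{mcb:trees}
\For{each region $X$, in an upward sweep}\label{mcb:sweep}
  \State $r_X$ lists the items of the candidates of $X$ and the items forwarded by its children.
  \For{each item of the list, in increasing order}
    \State Let $z$ be its vector, and let $S$ be the span of the earlier vectors in the list.
    \If{$z\in S$} replace $z$ by $0$ and \emph{discard} the item.
    \ElsIf{$z+s\in\Pi_X$ for some $s\in S$} replace $z$ by $z+s$ and \emph{forward} the item.
    \Else{} \emph{accept} the item.
    \EndIf
  \EndFor
\EndFor
\State Broadcast the names of the items that were accepted after having been forwarded.\label{mcb:names}
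\State Each $r_X$ outputs the original candidates of $X$ whose items were accepted.
\State Each node broadcasts the total weight of its output.\label{mcb:total}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:mcb:correct}
Algorithm~\ref{algMCB} outputs an MCB of $G$.
\end{lemma}
\begin{proof}
Arrange all items in increasing order. Call an item \emph{essential} if its vector is not in the span of the earlier vectors. By Lemma~\ref{lemma:span}, the original vectors of the essential items of cost at most $L$ form a basis of $Z_L$, for every $L$. By Lemma~\ref{lemma:greedy}, the original vectors of all the essential items form an MCB. We show that an item is essential exactly when it is accepted.

The algorithm changes a vector only by adding earlier vectors to it. This preserves the span of every prefix of the order, so it preserves the set of essential items. The root forwards nothing, because $\Pi_V=\{0\}$. At the end, therefore, every item is accepted or has vector $0$. It suffices to prove that the final vectors of the accepted items are linearly independent.

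Suppose that the vectors of a nonempty set $D$ of accepted items sum to zero. Choose a deepest region $X$ that accepted an item of $D$. Let $y$ be the sum of the vectors of the items of $D$ accepted by $X$. All vectors handled by $X$ and its descendants lie in $\mathrm{In}_X$, so $y\in\mathrm{In}_X$.

The other items of $D$ were accepted outside the subtree of $X$. Only vectors of $\Pi_X$ leave that subtree, so all vectors handled outside it lie in $\mathrm{Out}_X+\Pi_X$. The vectors of these other items sum to $y$. Lemma~\ref{lemma:interface} now gives $y\in\Pi_X$.

Let $z$ be the vector of the last item of $D$ accepted by $X$. Then $y=z+s$, where $s$ is a sum of earlier vectors in the list of $X$. Since $y\in\Pi_X$, this item would have been discarded or forwarded. This is a contradiction.
\end{proof}

\begin{lemma}\label{lemma:mcb:bound}
Algorithm~\ref{algMCB} is deterministic and takes $\tO(n^{3/2})$ rounds.
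\end{lemma}
\begin{proof}
Step~\ref{mcb:regions} takes $\tO(n^{3/2})$ rounds by Theorem~\ref{thm:regions}. Step~\ref{mcb:trees} takes $O(n)$ rounds for each node of $Q$, and hence $\tO(n^{3/2})$ in total.

Each vector forwarded by a region $X$ lies in $\Pi_X$ and outside the span of the earlier vectors in its list. So $X$ forwards at most $|\partial X|^2$ items. Each forwarded vector is described by at most $|\partial X|^2$ bits, which express it as a sum of the public paths that span $\Pi_X$. The message of $X$ thus has $O(|\partial X|^4)$ words. Since $|\partial X|<|X|/\sqrt n\le\sqrt n$,
\[
|\partial X|^4\le n\cdot\frac{|X|}{\sqrt n}\cdot|\partial X|=\beta|X|\,|\partial X|.
\]
By Theorem~\ref{thm:regions}(iii), the sweep in Step~\ref{mcb:sweep} takes $\tO(n^{3/2})$ rounds.

Step~\ref{mcb:names} broadcasts at most $\sum_X|\partial X|^2\le(\sum_X|\partial X|)^2=\tO(n)$ names, and Step~\ref{mcb:total} broadcasts $n$ values. All other steps are local.
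\end{proof}

Combining Lemmas~\ref{lemma:mcb:correct} and~\ref{lemma:mcb:bound} gives the upper bound.

\begin{theorem}\label{thm:upper}
An MCB of an $n$-node undirected network with non-negative edge weights can be computed deterministically in $\tO(n^{3/2})$ rounds, in the model of Section~\ref{sec:prelim}. Each cycle of the basis is output by exactly one node, and every node learns the weight of the basis.
\end{theorem}

\section{Lower Bound for Minimum Cycle Basis}\label{sec:lower}

We reduce from the following problem.

\begin{lemma}[\cite{SW12}; see also {\cite[Theorem 1.1]{SS24}}]\label{lemma:rank}
Suppose that Alice holds $A\in\F^{r\times r}$ and Bob holds $A'\in\F^{r\times r}$. Any randomized protocol that decides whether $A+A'$ is singular, with error at most $1/3$, uses $\Omega(r^2)$ bits.
\end{lemma}

Let $s\ge2$ be even, and put $N=s^2$ and $r=N/2$. Let $K$ be the complete bipartite graph with sides $\{a_0,\dots,a_s\}$ and $\{b_0,\dots,b_s\}$. The $4$-cycles $a_0b_ja_ib_0$ with $1\le i,j\le s$ form a basis of its cycle space $Z(K)$. Number them $S_1,\dots,S_N$. The map $\sigma(x)=\sum_p x_pS_p$ is an isomorphism from $\F^N$ to $Z(K)$.

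Our aim is to attach $O(N)$ nodes to $K$ so that sums of triangles produce exactly a prescribed subspace of $Z(K)$.

We first build a graph $R$. It has nodes $g_1,\dots,g_N$, and we put $g_{N+1}=g_1$. For each $p$, join $g_p$ to $g_{p+1}$ by two new paths of four edges each, called the $0$-path and the $1$-path. Define a map $\phi$ from the nodes of $R$ to those of $K$ as follows. If $S_p=a_0b_ja_ib_0$, then the five nodes of the $p$-th $1$-path go to $a_0,b_j,a_i,b_0,a_0$. The five nodes of each $0$-path go to $a_0,b_0,a_0,b_0,a_0$. Thus $\phi$ maps edges to edges, and we extend it linearly to edge sets.

For $x\in\F^N$, let $C_x$ be the cycle of $R$ that uses the $x_p$-path for every $p$. This cycle has no chord, and $\phi(C_x)=\sigma(x)$.

Let $U\subseteq\F^N$ be a subspace with basis $x^1,\dots,x^r$. The graph $G(U)$ is the disjoint union of $K$ and $R$ with the following additions.
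\begin{enumerate}
\item For each node $v$ of $R$, add the edge $v\phi(v)$.
\item Orient the edges of $R$ arbitrarily. For each edge from $u$ to $v$, add the undirected edge $u\phi(v)$, unless it is already present.
\item For $k=1,\dots,r$, add a node $z_k$ adjacent to all nodes of $C_{x^k}$.
\end{enumerate}

\begin{lemma}\label{lemma:gadget}
If $T$ is the span of the triangles of $G(U)$, then $T\cap Z(K)=\sigma(U)$.
\end{lemma}
\begin{proof}
For an edge of $R$ oriented from $u$ to $v$, the triangles $\{u,v,\phi(v)\}$ and $\{u,\phi(u),\phi(v)\}$ sum to the $4$-cycle $u,v,\phi(v),\phi(u)$. Summing over the edges of $C_x$ gives $C_x+\sigma(x)\in T$. The triangles through $z_k$ correspond to the edges of $C_{x^k}$, because this cycle has no chord. They sum to $C_{x^k}$. Hence $\sigma(x^k)\in T$ for all $k$, and $\sigma(U)\subseteq T\cap Z(K)$.

For the other inclusion, extend $\phi$ by the identity on $K$. Every edge that avoids the nodes $z_k$ now maps to an edge of $K$ or to a single node. In the second case, define its image to be $0$. Consider a triangle that avoids the nodes $z_k$. Since $K$ has no triangle, two of its nodes have the same image. So $\phi$ maps the triangle to $0$.

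Let $y\in Z(K)$ be a sum of distinct triangles. Each edge at $z_k$ lies in exactly two triangles, which correspond to consecutive edges of $C_{x^k}$. These edges at $z_k$ must all cancel, so the sum contains all or none of the triangles through $z_k$. Thus $y=y'+\sum_{k\in J}C_{x^k}$ for some index set $J$, where $y'$ is a sum of triangles that avoid the nodes $z_k$. It follows that
\[
y=\phi(y)=\sum_{k\in J}\sigma(x^k)\in\sigma(U).\qedhere
\]
\end{proof}

For two $r$-dimensional subspaces $U$ and $U'$, we define a weighted network $G(U,U')$.
\begin{enumerate}
\item Take disjoint copies of $G(U)$ and $G(U')$, and give all their edges weight $2$.
\item Join the two copies of each node of $K$ by a \emph{matching edge} of weight $1$.
\item On each side, add an \emph{apex} joined to all other nodes of that side by edges of weight $3$.
\end{enumerate}
This network has $\Theta(s^2)$ nodes and diameter at most $5$. Only the $2s+2$ matching edges join the two sides. Let $T$ and $T'$ be the spans of the triangles of $G(U)$ and $G(U')$.

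\begin{lemma}\label{lemma:weight}
The weight of an MCB of $G(U,U')$ is
\[
8\dim Z-2\bigl(\dim T+\dim T'+(s+1)^2\bigr)+2\dim(U\cap U').
\]
\end{lemma}
\begin{proof}
For an edge $e$ of $K$, let $\square(e)$ be the $4$-cycle formed by the two copies of $e$ and two matching edges. It has weight $6$. Extend $\square$ linearly, and let $M$ be its image. The map is injective, so $\dim M=(s+1)^2$.

We first list the simple cycles of weight less than $8$. Every cycle uses an even number of matching edges and an even number of apex edges, so its weight is even. A cycle through an apex has weight more than $6$, hence at least $8$. A cycle with $2j$ matching edges has at least $2j$ other edges, so its weight is at least $6j$. Also, $K$ is an induced subgraph of each side. The cycles of weight less than $8$ are therefore the triangles of $G(U)$ and $G(U')$ and the cycles $\square(e)$. All of them have weight $6$, and $Z_6=(T\oplus T')+M$.

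For $y\subseteq E(K)$, the vector $\square(y)$ contains the matching edges at exactly the nodes of odd degree in $y$. It can lie in $T\oplus T'$ only if $y\in Z(K)$, and in that case it is the sum of the two copies of $y$. By Lemma~\ref{lemma:gadget}, it lies in $T\oplus T'$ exactly when $y\in\sigma(U\cap U')$. Hence
\[
\dim Z_6=\dim T+\dim T'+(s+1)^2-\dim(U\cap U').
\]

Next we show that $Z_8=Z$. Any $z\in Z$ contains an even number of matching edges. Since $K$ is connected, some $y\subseteq E(K)$ has odd degree at exactly the corresponding nodes. Then $z+\square(y)$ is a sum of cycles that each stay on one side. The cycle space of a side is spanned by the triangles through its apex, and these have weight $8$.

By Lemma~\ref{lemma:greedy}, an MCB has $\dim Z_6$ cycles of weight $6$, and its other cycles have weight $8$. Its weight is $8\dim Z-2\dim Z_6$.
\end{proof}

\begin{theorem}\label{thm:lower}
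Consider a randomized CONGEST algorithm with $O(\log n)$-bit messages and error at most $1/3$. If it computes the weight of an MCB at some node, or outputs each cycle of an MCB at exactly one node, then it takes $\Omega(n^{3/2}/\log n)$ rounds. This holds for undirected networks of diameter at most $5$ with weights in $\{1,2,3\}$.
\end{theorem}
\begin{proof}
Take the largest even $s$ for which the construction has at most $n$ nodes, so that $s=\Theta(\sqrt n)$. Attach leaves to an apex by edges of weight $3$ until there are $n$ nodes. This adds no cycle and keeps the diameter at most $5$.

Given $A$ and $A'$, Alice and Bob set
\[
U=\{(x,Ax):x\in\F^r\}\qquad\text{and}\qquad U'=\{(x,A'x):x\in\F^r\}.
\]
Then $\dim(U\cap U')=r-\mathrm{rank}(A+A')$. Each player constructs and simulates one side of $G(U,U')$. A run of $t$ rounds costs $O(ts\log n)$ bits.

With $O(\log n)$ more bits, both players learn $\dim Z$, $\dim T$, $\dim T'$ and the weight of the MCB. If the algorithm outputs cycles, each player first adds up the weights of those output on that side. This is possible because the weight of an edge is determined by its ends. Lemma~\ref{lemma:weight} now reveals the rank of $A+A'$. By Lemma~\ref{lemma:rank}, $(ts+1)\log n=\Omega(s^4)$, so $t=\Omega(n^{3/2}/\log n)$.
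\end{proof}

\section{Algorithms from One-Way Cut Messages}\label{sec:converse}

In this section, a \emph{labelled graph} is a simple graph whose nodes and edges carry $O(\log n)$-bit labels. Labels can encode weights, directions or terminals. The input of a node consists of its label and its labelled incident edges. Let $f$ be a function, known to all nodes, that assigns an $O(\log n)$-bit value to every labelled graph on $V$, connected or not.

\begin{definition}[One-way cut complexity]
Let $X\subset V$, and let $F$ be a nonempty set of labelled edges between $X$ and $V\setminus X$. Alice and Bob both know $X$ and $F$. Alice holds a labelled graph $J$ on $X$, and Bob holds a labelled graph $J'$ on $V\setminus X$. We write $\ow_f(X,F)$ for the least worst-case length, in bits, of a single deterministic message from Alice that lets Bob compute $f(J\cup F\cup J')$.
\end{definition}

Fix a region $X\ne V$. Call labelled graphs $J_1$ and $J_2$ on $X$ \emph{equivalent} if
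\[
f(J_1\cup\partial X\cup J')=f(J_2\cup\partial X\cup J')
\]
for every labelled graph $J'$ on $V\setminus X$. For $X=V$, equivalence means $f(J_1)=f(J_2)$. Since $\partial X$ is public, the nodes agree locally on an optimal protocol for $(X,\partial X)$. Two graphs with the same message in this protocol are equivalent.

Algorithm~\ref{algConverse} does not interpret messages. It replaces each message by some graph that could have produced it.

\begin{algorithm}[h]
\caption{Evaluating $f$ from One-Way Protocols}\label{algConverse}
\begin{algorithmic}[1]
\Statex \textbf{Input:} labelled network $G$; exponent $\alpha$
\State Run Algorithm~\ref{algRegions} with $\beta=n^{\alpha-1}$.
\For{each region $X$, in an upward sweep}
  \State For each child $Y$, $r_X$ finds a graph $\hat J_Y$ on $Y$ that has the message received from $r_Y$.
  \State $r_X$ forms $J_X$ from $G[X]$ by replacing each $G[Y]$ with $\hat J_Y$.\label{conv:form}
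  \State If $X\ne V$, $r_X$ sends up Alice's message for $J_X$ in the protocol for $(X,\partial X)$.
\EndFor
\State $r_V$ broadcasts $f(J_V)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:equiv}
For every region $X$, the leader $r_X$ can form $J_X$, and $J_X$ is equivalent to $G[X]$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:regions}(ii), $r_X$ knows the part of $G[X]$ that Step~\ref{conv:form} keeps. We prove equivalence by induction. For each child $Y$, the graphs $\hat J_Y$ and $J_Y$ have the same message, so $\hat J_Y$ is equivalent to $G[Y]$.

Fix any $J'$ on $V\setminus X$. Start from $G[X]\cup\partial X\cup J'$, and replace the graphs $G[Y]$ by $\hat J_Y$ one at a time. At every stage, the labelled edges leaving a child $Y$ are exactly $\partial Y$. So no replacement changes the value of $f$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $1\le\alpha\le2$, and let $f$ be a function of labelled graphs as above. Suppose that $\ow_f(X,F)=\tO(|F|\,|X|^\alpha)$ uniformly for all $X$ and all nonempty $F$. Then $f(G)$ can be computed deterministically in $\tO(n^\alpha)$ rounds on every connected network $G$, with unlimited local computation.
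\end{theorem}
\begin{proof}
Lemma~\ref{lemma:equiv} for $X=V$ shows that Algorithm~\ref{algConverse} is correct. Since $|X|^\alpha\le\beta|X|$, its messages satisfy Theorem~\ref{thm:regions}(iii). The algorithm takes $\tO(\beta n)=\tO(n^\alpha)$ rounds.
\end{proof}

\begin{corollary}\label{cor:poly}
If $\ow_f(X,F)=\tO(|F|^t)$ for a constant $t\ge2$ and all $X,F$ as above, then $f$ can be computed deterministically in $\tO(n^{2-2/t})$ rounds.
\end{corollary}
\begin{proof}
Alice can always send her whole graph in $\tO(|X|^2)$ bits, and $\min\{|F|^t,|X|^2\}\le|F|\,|X|^{2-2/t}$.
\end{proof}

For example, computing a rank is easier than MCB when the matrix has the sparsity pattern of the network.

\begin{corollary}
Let $A$ be an $n\times n$ matrix over a finite field of size $\mathrm{poly}(n)$, with $A_{uv}=0$ unless $u=v$ or $uv\in E$. If each node knows its row and its column, then the rank of $A$ can be computed deterministically in $\tO(n)$ rounds.
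\end{corollary}
\begin{proof}
Let $B$ be the set of ends of $F$ in $X$, and let $I=X\setminus B$. The rows and columns of $I$ vanish outside $X$. Pivoting on an entry of the $I\times I$ block therefore changes only Alice's entries. She pivots, deleting the pivot row and column each time, until what remains of this block is zero.

The remaining rows of $I$ are supported on the columns of $B$, so she keeps at most $|B|$ of them that span the rest. She does the same for the columns. She sends the number of pivots and her remaining block, which has $O(|F|^2)$ entries. Corollary~\ref{cor:poly} applies with $t=2$.
\end{proof}

\section{Undirected Shortest Cycles}\label{sec:ansc}

In the ANSC problem, each node must learn the minimum weight of a simple cycle through it. We use Theorem~\ref{thm:regions} with $\beta=1$. For a region $X$, let $D^{in}_X$ and $D^{out}_X$ be the matrices of distances between the nodes of $B(X)$, measured in $G[X]$ and in $G-E(G[X])$ respectively.

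\begin{lemma}\label{lemma:edges}
In $\tO(n)$ rounds, each leader $r_X$ can deterministically compute, for every own edge $uv$ of $X$, the distance between $u$ and $v$ in $G-uv$.
\end{lemma}
\begin{proof}
Partition $E$ into the own edges of $X$, one part $E(G[Y])$ for each child $Y$, and the outer part $E\setminus E(G[X])$. A path can enter or leave the part of a child $Y$ only at a node of $B(Y)$. It can enter or leave the outer part only at a node of $B(X)$. So we may replace these parts by virtual edges weighted by $D^{in}_Y$ and $D^{out}_X$. In any union of parts, this preserves distances between the nodes of $X$ that lie in no set $Y\setminus B(Y)$. These nodes include $B(X)$, every $B(Y)$, and the ends of all own edges.

It follows that $r_X$ can compute $D^{in}_X$ from the own edges and the matrices $D^{in}_Y$ of the children. We do this in an upward sweep. It can compute $D^{out}_Y$ for a child $Y$ from the own edges, $D^{out}_X$, and the matrices $D^{in}_{Y'}$ of the other children. We do this in a downward sweep. The message of a region $X$ has at most $|B(X)|^2\le|X|\,|\partial X|$ words, so both sweeps take $\tO(n)$ rounds.

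Finally, $r_X$ deletes the own edge $uv$ and makes the same replacements to obtain the required distance.
\end{proof}

Adding $w(uv)$ to this distance gives the minimum weight of a cycle through the edge $uv$. The answer for a node is the minimum of these values over its incident edges. Each leader takes these $n$ minima over the own edges of the regions that it leads. Lemma~\ref{lemma:broadcast} then combines the results in $O(n)$ rounds.

\begin{theorem}\label{thm:ansc}
ANSC in an $n$-node undirected network with non-negative edge weights can be solved deterministically in $\tO(n)$ rounds, in the model of Section~\ref{sec:prelim}.
\end{theorem}

\end{document}
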